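\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ci}{\mathbf{i}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Which Paddings Obey the Spectral Norm\\Bounds of Convolutional Layers?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Gram iteration} on a filter certifies the Lipschitz constant of a convolutional layer under zero and circular paddings. This paper determines all paddings, linear or not, for which the certificate is valid. Up to a bias, they are the convolutions with a positive definite function that vanishes at every nonzero offset between two pixels of the image.
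For $n\times n$ inputs and $k\times k$ filters, $\Theta(n/k)$ channels are necessary and sufficient to test this property: we alter six pixels of zero padding so that the certificate holds for all narrow layers and fails for a wide one.
We also show that certifying a zero-padded layer from the norms of its Fourier blocks, with no corrective factor, takes exactly $(n+\lfloor k/2\rfloor)^2$ frequencies. Any smaller number $N$ of frequencies, wherever they are placed, forces a factor $1+\Omega(k^2/N)$, and this order is attained.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onvolutional} layers are specified by a filter and by a padding, the rule that supplies the pixels missing at the border of the input. Zero padding is the usual choice, and circular, reflect and replicate paddings are all in use. The choice has a measurable effect on adversarial robustness \cite{gavrikov}.

Robustness certificates need a guaranteed upper bound on the Lipschitz constant of each layer \cite{tsuzuku}, which for a linear layer is its spectral norm. Delattre, Barth\'elemy and Allauzen \cite{source} give two such bounds for zero padding. The first runs Gram iteration on the filter and underlies their spectral rescaling. The second takes the largest norm among the Fourier blocks of a circular layer and multiplies it by a corrective factor. Their work carries Gram iteration from one padding to a second. It leaves open how many more paddings can be reached, and how small the corrective factor can be made.

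In this article, we answer both questions. We classify the paddings for which the first bound is valid, with no assumption of linearity or continuity, in Section~\ref{sec:class}. We then construct a padding that violates the bound, but only when the number of channels is of order $n/k$ or more, see Section~\ref{sec:channels}. This matches the number of channels used by the classification. In Section~\ref{sec:freq}, we prove a lower bound on the corrective factor for every set of frequencies. It has the right order until the exact number of frequencies at which the factor drops to one.

\section{Related Work}
The singular values of a circular layer are those of its Fourier blocks \cite{sedghi}, and \cite{gram} bounds them by Gram iteration. A zero-padded layer is dominated by its spectral density \cite{araujo,yi}, from which \cite{grishina} derives a cheaper tensor norm bound. These guarantees concern zero or circular padding. The method of \cite{boroojeny} handles other paddings by iterating on the layer itself. The closest negative result is in \cite{achour}: a zero-padded layer can be orthogonal only in trivial cases. We know of no earlier work that treats the padding as the unknown and solves for the validity of a bound.

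The corrective factor of \cite[Theorems 5 and 6]{source} comes from \cite{pfister}. For a filter of radius $r$ and an $n_0\times n_0$ grid, it is at least $1+r/n_0$. Two improvements are classical, and we do not claim them. A lemma of M.~Riesz gives a factor $1+O(r^2/n_0^2)$ \cite{borwein,ehlich}. Embedding a Toeplitz matrix in a larger circulant one removes the factor, as done for convolutional layers in \cite{runkel}. Our contribution is the matching lower bound.

Our classification has a continuous relative. Fuglede \cite{fuglede} related commuting self-adjoint boundary conditions for partial derivatives to orthogonal bases of exponentials, and \cite{jorgensen} studied the case of the cube. Here only a norm inequality is assumed, and tight frames of exponentials appear in place of bases.

The proofs use several known ideas: trading the degree of a polynomial for matrix size \cite{haagerup}, Finsler's penalty argument \cite{finsler}, one-sided approximation by Hermite interpolation \cite{bojanic}, the dimension count for cubature formulas \cite{stroud}, and the factorization of completely bounded maps \cite{paulsen}. Choi \cite{choi} showed that general linear maps can preserve positivity up to a given matrix size and no further. Our example produces this behavior with a padding. It relies on the gap between nonnegative trigonometric polynomials and sums of squares in two variables, as do the non-extendable positive definite functions of \cite{rudin}.

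\section{Background on convolutional layers}

\subsection{Notations}
The kernel size is $k=2r+1\geq3$, the input size is $n\geq k$, and the stride is $1$. We set
\begin{gather*}
 m=n+r-1,\qquad Q_j=\{-j,\dots,j\}^2,\\
 \Omega=\{0,\dots,n-1\}^2,\qquad \Omega^+=\Omega+Q_r .
\end{gather*}
Thus $\Omega-\Omega=Q_{n-1}$ and $\Omega^+-\Omega=Q_m$. Vectors carry the Euclidean norm and matrices the spectral norm. We write $\delta_w$ for the indicator of $w$, and $z^d=z_1^{d_1}z_2^{d_2}$ for $d\in\Z^2$ and $z$ in the torus $\T^2=\{|z_1|=|z_2|=1\}$.

\subsection{Convolutional layers with arbitrary padding}
A \emph{padding} is any map $P:\R^\Omega\to\R^{\Omega^+}$ such that $Px$ agrees with $x$ on $\Omega$. It is applied to each channel separately. A filter is a family $K=(K_u)_{u\in Q_r}$ of real $\cout\times\cin$ matrices. The layer $T_P(K)$ maps $X$ to
\begin{equation*}
 Y(v)=\sum_{u\in Q_r}K_u\,(PX)(v+u),\qquad v\in\Omega .
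\end{equation*}
For zero padding we write $T(K)$.

The spectral density of $K$ is $E(z)=\sum_uK_uz^u$, and its values are the Fourier blocks. A \emph{frequency set} is a nonempty closed set $\Lambda\subseteq\T^2$ invariant under $z\mapsto\bar z$. Invariance is a counting convention, since $\norm{E(\bar z)}=\norm{E(z)}$. We put
\begin{equation*}
 \sigma_\Lambda(K)=\max_{z\in\Lambda}\norm{E(z)},\qquad \sigma(K)=\sigma_{\T^2}(K).
\end{equation*}

\subsection{The bound computed by Gram iteration}
After $t\geq1$ steps, Algorithm~3 of \cite{source} has formed the filter with density $(E^*E)^{2^{t-1}}$, which is supported in $Q_{2^tr}$. It returns the $2^t$-th root $\gamma_t(K)$ of the largest absolute column sum of this filter. The Schur test on one side, and Cauchy--Schwarz with Parseval's identity on the other, give
\begin{equation*}
 \sigma(K)\leq\gamma_t(K)\leq\big(\sqrt{\cin}\,(2^{t+1}r+1)\big)^{2^{-t}}\sigma(K).
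\end{equation*}
Hence the output is a Lipschitz bound for every $t$ if and only if $\sigma(K)$ is one.

\begin{defn}
A padding $P$ is \emph{$\Lambda$-admissible for $c$ channels} if
\begin{equation*}
 \Lip\big(T_P(K)\big)\leq\sigma_\Lambda(K)
\end{equation*}
for all filters with $\cin,\cout\leq c$. It is \emph{$\Lambda$-admissible} if this holds for every $c$. We omit $\Lambda$ when $\Lambda=\T^2$.
\end{defn}

\section{Classification of admissible paddings}
\label{sec:class}

\subsection{Paddings defined by a measure}
A \emph{padding kernel} is an even function $\phi:Q_m\to\R$ equal to $\delta_0$ on $Q_{n-1}$. It defines the linear padding
\begin{equation*}
 (P_\phi x)(p)=\sum_{w\in\Omega}\phi(p-w)\,x(w),\qquad p\in\Omega^+ .
\end{equation*}
The proofs of the numbered results are given in the Appendix.

\begin{thm}
\label{thm:class}
Let $P$ be a padding and $\Lambda$ a frequency set. The following are equivalent.
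\begin{enumerate}
\item[(i)] $P$ is $\Lambda$-admissible.
\item[(ii)] $P$ is $\Lambda$-admissible for $6\lceil (n-1)/r\rceil+2$ channels.
\item[(iii)] $Px=P_\phi x+b$, where $b$ is a fixed vector vanishing on $\Omega$, $\phi$ is a padding kernel, and some probability measure $\mu$ on $\Lambda$ satisfies
\begin{equation}
\label{eq:moments}
 \phi(d)=\int z^d\,d\mu(z)\qquad\text{for all }d\in Q_m .
\end{equation}
\end{enumerate}
\end{thm}

Zero padding comes from the uniform measure on the torus, and circular padding from the uniform measure on the grid $\{z_1^n=z_2^n=1\}$.

In an admissible padding, a padded pixel can depend only on pixels that are at least $n$ rows or $n$ columns away. This excludes every rule that extrapolates from nearby pixels, and every rule that is not affine. These two exclusions are proved with two-channel filters for which $E^*E$ is a constant multiple of the identity, so that $\gamma_t(K)=\sigma(K)$ for all $t$. They therefore hold for each fixed number of iterations, including the single iteration of the AOL rescaling \cite{aol}.

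\subsection{Separable and copying paddings}
A linear padding is \emph{separable} if it is the tensor product of two one-dimensional paddings. It is \emph{copying} if each padded pixel is a copy of a fixed input pixel.

\begin{corol}
\label{cor:usual}
\leavevmode
\begin{enumerate}
\item[(a)] For $k=3$, a separable padding is admissible if and only if along each axis $i$ it has the form $x_{-1}=\alpha_ix_{n-1}$, $x_n=\alpha_ix_0$, with $|\alpha_i|\leq1$.
\item[(b)] For any $k$, a copying padding is admissible if and only if, up to exchanging the axes, it is the periodic extension with periods $(n,0)$ and $(j,n)$ for some integer $j$. Among these, only circular padding commutes with transposition of the image.
\end{enumerate}
\end{corol}

For the usual inadmissible paddings the loss is easy to compute. A linear padding satisfies $\norm{T_P(K)}\leq\norm{P}\sigma(K)$, and for a copying one $\norm{P}^2$ is the largest number of occurrences of a pixel. When $n>k$, this gives the factor $2$ for reflect padding and $r+1$ for replicate padding. The shift $E(z)=(z_1z_2)^r$ attains both.

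\section{Number of channels needed to detect a violation}
\label{sec:channels}

Two channels force a padding to have the form $P_\phi+b$. One may expect a bounded number of channels to force Equation~\eqref{eq:moments} as well. We show that this is false. For $a\in\R$, let $\phi_a$ be the padding kernel equal to $a$ at the four points
\begin{equation*}
 \pm(m,m-1),\qquad\pm(m-1,m),
\end{equation*}
and to $\delta_0$ elsewhere. The padding $P_a=P_{\phi_a}$ differs from zero padding at six pixels. It writes $a\,x(0,0)$ at $(m,m-1)$ and at $(m-1,m)$, and $a\,x(0,1)+a\,x(1,0)$ at $(m,m)$. It acts symmetrically at the opposite corner.

\begin{thm}
\label{thm:channels}
The padding $P_a$ is admissible if and only if
\begin{equation*}
 |a|\leq a_*=\frac{1}{(n+r)\sin\frac{\pi}{2(n+r)}} .
\end{equation*}
However, for every integer $1\leq c\leq n/(16r)$, there is $a>a_*$ such that $P_a$ is admissible for $c$ channels.
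\end{thm}

By Theorems~\ref{thm:class} and~\ref{thm:channels}, the least number of channels that tests the admissibility of every padding is $\Theta(n/k)$. For example, with $3\times3$ filters on $224\times224$ inputs, there is a padding for which Gram iteration is valid on all layers with at most $14$ channels, and invalid on a layer with $1340$ channels.

\section{Lower bound on the corrective factor}
\label{sec:freq}

We now fix zero padding and let the frequencies vary. Let $\kappa(N)$ be the infimum of the numbers $\kappa$ for which some frequency set $\Lambda$ with at most $N$ points satisfies
\begin{equation}
\label{eq:kappa}
 \norm{T(K)}\leq\kappa\,\sigma_\Lambda(K)\qquad\text{for all filters }K.
\end{equation}
Gram iteration on the Fourier blocks converges to $\sigma_\Lambda(K)$. So $\kappa(N)$ is also the best corrective factor that is valid for all numbers of iterations.

\begin{thm}
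\label{thm:freq}
If $N\geq(n+r)^2$, then $\kappa(N)=1$. If $k^2\leq N<(n+r)^2$, then
\begin{equation*}
 1+\frac{r^2}{2049\,N}\;\leq\;\kappa(N)\;\leq\;1+\tan^2\frac{\pi r}{\lfloor\sqrt N\rfloor} .
\end{equation*}
The lower bound holds even if \eqref{eq:kappa} is required only for filters with $2n^2$ channels.
\end{thm}

Thus $\kappa(N)=1+\Theta(r^2/N)$ for $9r^2\leq N<(n+r)^2$. The excess $r/n$ in \cite[Theorem 6]{source} can be lowered to order $r^2/n^2$, and no placement of its $n^2$ frequencies does better. The excess does not fade as $N$ approaches the threshold: with a single frequency missing, it is still of order $r^2/n^2$.

Choosing the frequencies adaptively does not help. Consider a deterministic method that sees a filter with $2n^2+1$ channels only through the values $\norm{E(z)}$, and always returns an upper bound on $\norm{T(K)}$. Suppose that on the identity filter it queries a frequency set $\Lambda$ and returns $\kappa$. If $K$ has $2n^2$ channels and $\sigma_\Lambda(K)\leq1$, the direct sum of $K$ with one identity channel produces the same answers. Hence $\norm{T(K)}\leq\kappa$, and the lower bound of Theorem~\ref{thm:freq} applies to $\kappa$.

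\section{Conclusion}
We characterized the paddings to which the Gram iteration bound extends, found the order of the number of channels needed to detect a violation, and found the order of the best corrective factor for zero padding together with the exact threshold at which it disappears.

The numerical constants are not optimized. The second part of Theorem~\ref{thm:channels} uses compactness and gives no estimate of $a-a_*$. The lower bound of Theorem~\ref{thm:freq} uses a number of channels that grows with $n$, and we do not know the threshold for a fixed number of channels.

\appendix

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{lemma}
\label{lem:structure}
If $P$ is admissible for two channels, then $Px=P_\phi x+b$ for a padding kernel $\phi$ and a vector $b$ vanishing on $\Omega$.
\end{lemma}

\begin{proof}
The filters with density $z^uI$ show that $x\mapsto(Px)|_{\Omega+u}$ is $1$-Lipschitz for each $u\in Q_r$. So $P$ is Lipschitz, and differentiable almost everywhere by Rademacher's theorem.

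\emph{The Jacobian is a convolution.} Let $J(p,w)$ be the Jacobian at a point $x$ of differentiability, and put $J_u=(J(v+u,w))_{v,w\in\Omega}$. For real $\epsilon$, the density
\begin{equation*}
 E(z)=\begin{pmatrix}1&\epsilon z^u\\-\epsilon z^{-u}&1\end{pmatrix}
\end{equation*}
satisfies $E^*E=(1+\epsilon^2)I$. The Jacobian of its layer at $(x,x)$ is $I+\epsilon A$, where
\begin{equation*}
 A=\begin{pmatrix}0&J_u\\-J_{-u}&0\end{pmatrix}.
\end{equation*}
Since $\norm{I+\epsilon A}^2\leq1+\epsilon^2$ for both signs of $\epsilon$, we have $A+A^\top=0$. This reads
\begin{equation}
\label{eq:sym}
 J(v+u,w)=J(w-u,v),\qquad v,w\in\Omega,\ u\in Q_r .
\end{equation}
Let $e$ be a coordinate vector, with $p,p+e\in\Omega^+$ and $w,w+e\in\Omega$. As $r\geq1$, some $v\in\Omega$ has both $p-v$ and $p+e-v$ in $Q_r$. Applying \eqref{eq:sym} to each of these offsets gives
\begin{equation*}
 J(p,w)=J(w+v-p,v)=J(p+e,w+e).
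\end{equation*}
For fixed $d$, the pixels $w\in\Omega$ with $w+d\in\Omega^+$ form a rectangle. Therefore $J(p,w)=\phi_x(p-w)$ for a function $\phi_x$ on $Q_m$. It is even by \eqref{eq:sym}, and equals $\delta_0$ on $Q_{n-1}$ because $Px=x$ on $\Omega$.

\emph{The Jacobian is constant.} Mollifying $P$ preserves the form of the Jacobian just obtained, and a pointwise limit of affine maps is affine. We may thus assume that $P$ is smooth. Write $\partial_w$ for the derivative in $x(w)$. Symmetry of second derivatives gives
\begin{equation}
\label{eq:mixed}
 \partial_{w'}\phi_x(p-w)=\partial_w\phi_x(p-w').
\end{equation}
Let $d\in Q_m$ with $d_1\geq n$ and $|d_2|<n$, and let $w'\in\Omega$. If $w'_1\geq r$, write $d=p-w$ with $w_1=0$. Otherwise $w'_1\leq n-1-r$, and we write $-d=p-w$ with $w_1=n-1$. In both cases $|p_1-w'_1|<n$. We can also take $0\leq p_2<n$, so that $p-w'\in Q_{n-1}$. The right side of \eqref{eq:mixed} is then zero, and evenness gives $\partial_{w'}\phi_x(d)=0$.

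Exchanging the axes, we find that $\phi_x(d)$ is constant whenever $|d_1|<n$ or $|d_2|<n$. For the remaining $d$, repeat the argument without the requirement on $p_2$. The inequality $|p_1-w_1'|<n$ now suffices to make the right side of \eqref{eq:mixed} vanish. Hence $P$ is affine, with $b=P0$.
\end{proof}

We record two facts for a padding kernel $\phi$, writing $T_\phi=T_{P_\phi}$. First, define a linear functional on trigonometric polynomials with exponents in $Q_m$ by $L_\phi(z^d)=\phi(d)$, and put $\hat X(z)=\sum_wX(w)z^{-w}$. Expanding both sides shows that
\begin{equation}
\label{eq:form}
\begin{split}
 Y^*T_\phi(K)X&=L_\phi(\hat Y^*E\hat X),\\
 \norm{X}^2&=L_\phi(\hat X^*\hat X).
\end{split}
\end{equation}

Second, complex filters are available at the price of doubling the channels. If $K=K'+\ci K''$, a constant unitary change of channels turns the real filter $\left(\begin{smallmatrix}K'&-K''\\K''&K'\end{smallmatrix}\right)$ into $K\oplus\bar K$. As $\phi$ is real and $\Lambda$ is invariant under conjugation, this real filter has the same values of $\norm{T_\phi(\cdot)}$ and $\sigma_\Lambda$ as $K$.

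\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume (iii). The bias does not affect Lipschitz constants. By \eqref{eq:form} and Cauchy--Schwarz in $L^2(\mu)$,
\begin{equation*}
 |Y^*T_\phi(K)X|=\Big|\int\hat Y^*E\hat X\,d\mu\Big|\leq\sigma_\Lambda(K)\norm{X}\norm{Y}.
\end{equation*}
This proves (i), which implies (ii).

Assume (ii). Since $\sigma_\Lambda\leq\sigma$, Lemma~\ref{lem:structure} gives $\phi$ and $b$. Suppose that no measure satisfies \eqref{eq:moments}. Then $\phi$ lies outside the compact convex hull of the vectors $(z^d)_{d\in Q_m}$, $z\in\Lambda$. Separation, together with $\phi(0)=1$, yields a real-valued trigonometric polynomial $g$ with exponents in $Q_m$ such that
\begin{equation*}
 g>0\text{ on }\Lambda,\qquad L_\phi(g)<0 .
\end{equation*}
We turn $g$ into a filter of radius $r$.

Let $q=\lceil(n-1)/r\rceil$. Choose a set $\mathcal I$ of $q+1$ integers running from $0$ to $n-1$ with gaps at most $r$, and put
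\begin{equation*}
 \Gamma=(\{0\}\times\mathcal I)\cup(\mathcal I\times\{0,n-1\}).
\end{equation*}
This set has $3q+1$ points and is connected by steps in $Q_r$. Its differences include $\pm(i,-j)$ and $\pm(i,n-1-j)$ for $i,j\in\mathcal I$, so $\Gamma-\Gamma+Q_r=Q_m$.

Index the channels by $\Gamma$, and let $X$ be the input whose channel $w$ is $\delta_w$. Then $\hat X(z)=(z^{-w})_{w\in\Gamma}$. For each term $g_dz^d$ of $g$, choose a decomposition $d=v-w+u$ with $v,w\in\Gamma$ and $u\in Q_r$, and add $g_dz^u$ to entry $(v,w)$ of a matrix that is initially zero. The Hermitian part $H(z)$ of this matrix has exponents in $Q_r$ and satisfies $\hat X^*H\hat X=g$. Define also $\Delta(z)\succeq0$ by
\begin{equation*}
 y^*\Delta(z)y=\sum_{v,w\in\Gamma,\ v-w\in Q_r}|z^vy_v-z^wy_w|^2 .
\end{equation*}
It has exponents in $Q_r$. By connectedness, its kernel is the line spanned by $\hat X(z)$.

Consider the compact set of pairs $(z,y)$ with $z\in\Lambda$, $\norm y=1$ and $y^*H(z)y\leq0$. On this set $y^*\Delta(z)y>0$, because $g>0$ on $\Lambda$. Hence $H+\lambda\Delta\succeq0$ on $\Lambda$ for large $\lambda$. For small $\epsilon>0$, the complex filter $K$ with density $I-\epsilon(H+\lambda\Delta)$ then has $\sigma_\Lambda(K)\leq1$. But \eqref{eq:form} gives
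\begin{equation*}
 X^*T_\phi(K)X=\norm X^2-\epsilon L_\phi(g)>\norm X^2 .
\end{equation*}
The associated real filter has $6q+2$ channels and contradicts (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:usual}}
\begin{proof}
(a) If the padding is admissible, its first factor has entries $\phi(p_1-w_1,0)$. This is the stated form with $\alpha_1=\phi(n,0)$, and $|\alpha_1|\leq1$ by \eqref{eq:moments}. The second factor is treated likewise. Conversely, mix the uniform measures on the roots of $z_i^n=1$ and of $z_i^n=-1$ with weights $(1+\alpha_i)/2$ and $(1-\alpha_i)/2$. The product of the two mixtures satisfies \eqref{eq:moments}.

(b) For an admissible copying padding, $\phi$ takes values in $\{0,1\}$. It is therefore the restriction to $Q_m$ of the indicator of the subgroup
\begin{equation*}
 \mathcal L=\{d\in\Z^2: z^d=1\ \mu\text{-almost everywhere}\},
\end{equation*}
and $\mathcal L\cap Q_{n-1}=\{0\}$. The pixels $(n,0)$ and $(0,n)$ are copies of pixels of $\Omega$. So $\mathcal L$ contains vectors $(n,-j)$ and $(-i,n)$ with $0\leq i,j<n$. Their sum is a nonzero element of $Q_{n-1}$ unless $ij=0$. Hence $ij=0$, and they generate a lattice of index $n^2$. This lattice equals $\mathcal L$, since $\Omega$ injects into $\Z^2/\mathcal L$. It has the stated form, and it is invariant under transposition only if it is $n\Z^2$.

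Conversely, the indicator of such a lattice restricts to a padding kernel. It is the moment sequence of the uniform measure on the finite group $\{z:z^d=1\text{ for all }d\in\mathcal L\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:channels}}
We write $L_a=L_{\phi_a}$ and $R=2m-1$. We parametrize the torus by $z=(\zeta e^{\ci\psi},\zeta e^{-\ci\psi})$ with $|\zeta|=1$, so that
\begin{equation*}
 z^d=\zeta^{d_1+d_2}e^{\ci(d_1-d_2)\psi}.
\end{equation*}
For $0\leq j\leq m$, put
\begin{equation*}
 \psi_j=\frac{\pi(j-m/2)}{m+1}\in\Big(-\frac\pi2,\frac\pi2\Big).
\end{equation*}
Let $C_j=\{z_1=e^{2\ci\psi_j}z_2\}$ be the circle obtained by fixing $\psi=\psi_j$. Let $Z$ be the finite set obtained by taking $\psi\in\{\psi_0,\dots,\psi_m\}$ and $\zeta^R=1$.

\begin{lemma}
\label{lem:threshold}
The uniform measure $\mu_*$ on $Z$ has moments $\phi_{a_*}$ on $Q_m$. The padding $P_a$ is admissible if and only if $|a|\leq a_*$.
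\end{lemma}

\begin{proof}
For $d\in Q_m$, the average of $z^d$ over $\zeta^R=1$ vanishes unless $d_1+d_2\in\{0,\pm R\}$. If $d_1+d_2=0$, the moment is
\begin{equation}
\label{eq:quad}
 \frac1{m+1}\sum_je^{2\ci d_1\psi_j}=\delta_0(d_1),\qquad|d_1|\leq m .
\end{equation}
If $d_1+d_2=\pm R$, then $d$ is one of the four points in the definition of $\phi_a$. The moment is $\frac1{m+1}\sum_j\cos\psi_j=a_*$. Multiplying $Z$ by $-1$ gives a measure with moments $\phi_{-a_*}$, and mixtures give all $|a|\leq a_*$. These paddings are admissible by Theorem~\ref{thm:class}.

For the converse, let $\chi$ be the polynomial of degree at most $m$ that interpolates $\sqrt y$ at the nodes $y_j=\cos^2\psi_j$, counted with multiplicity. All nodes are double, except for a simple node at $1$ when $m$ is even. On $(0,1]$ we thus have $(-1)^{m+1}\prod_j(y-y_j)\geq0$, while the derivative of order $m+1$ of $\sqrt y$ has sign $(-1)^m$. The Hermite remainder formula gives $\sqrt y\leq\chi(y)$ on $[0,1]$.

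Set $y(z)=|z_1+z_2|^2/4=\cos^2\psi$. The exponents of $\chi(y(z))$ have the form $(l,-l)$ with $|l|\leq m$, and there $\phi_a$ does not depend on $a$. If $\mu$ has moments $\phi_a$, then
\begin{align*}
 |a|&=\frac12\Big|\int(z_1z_2)^{m-1}(z_1+z_2)\,d\mu\Big|\leq\int\sqrt y\,d\mu\\
 &\leq\int\chi(y)\,d\mu=\int\chi(y)\,d\mu_*=a_* .\qedhere
\end{align*}
\end{proof}

From now on, $1\leq c\leq n/(16r)$ and $\ell=n-1+4cr$. Let $\mathcal V$ be the space of polynomials of degree at most $\ell$ in each of $z_1,z_2$.

\begin{lemma}
\label{lem:vanish}
If $f\in\mathcal V$ vanishes on $Z$, it vanishes on every circle $C_j$.
\end{lemma}

\begin{proof}
Write $f=\sum_{l=0}^{2\ell}\zeta^lf_l(\psi)$, and set $f_l=0$ for $l>2\ell$. Each $f_l$ is a trigonometric polynomial of degree at most $\min(l,2\ell-l)$, whose exponents have the parity of $l$. Since $\ell<R$, vanishing on $Z$ means that
\begin{equation*}
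 f_l(\psi_j)+f_{l+R}(\psi_j)=0,\qquad0\leq l<R,\quad0\leq j\leq m .
\end{equation*}
If $l+R>2\ell$, this says that $f_l(\psi_j)=0$. Otherwise, $f_l+f_{l+R}$ has degree at most $2\ell-R$. It has $m+1$ distinct zeros, and
\begin{equation*}
 2(2\ell-R)=16cr-4r+2<n+r=m+1 .
\end{equation*}
So it vanishes identically. As $R$ is odd, $f_l$ and $f_{l+R}$ have no exponent in common, and both are zero. In all cases $f_l(\psi_j)=0$ for every $l$ and $j$.
\end{proof}

The next lemma is where the number of channels enters.

\begin{lemma}
\label{lem:squares}
Suppose that $P_a$ is not admissible for $c$ channels. Then there is a trigonometric polynomial $g\geq0$, with exponents in $Q_m$ and constant term $1$, such that $L_a(g)<0$ and
\begin{equation}
\label{eq:squares}
 g=\sum_{i=1}^{2c}\frac{|f_i|^2}{h_i}\qquad\text{wherever }\prod_ih_i\neq0 .
\end{equation}
Here $f_i\in\mathcal V$, and each $h_i\geq0$ has exponents in $Q_{4cr}$ and maximum $1$.
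\end{lemma}

\begin{proof}
After adding zero channels and rescaling, there are a $c\times c$ filter with $\sigma(K)\leq1$ and unit vectors $X,Y$ with $Y^*T_{\phi_a}(K)X>1$. Put $F=I-E^*E\succeq0$ and
\begin{align*}
 g&=\norm{\hat X}^2+\norm{\hat Y}^2-2\operatorname{Re}\hat Y^*E\hat X\\
 &=\norm{\hat Y-E\hat X}^2+\hat X^*F\hat X .
\end{align*}
The first line shows that $g$ has exponents in $Q_m$ and, by \eqref{eq:form}, that $L_a(g)<0$. The second shows that $g\geq0$. Its first summand supplies $c$ terms of \eqref{eq:squares}, with denominator $1$.

Let $\rho\leq c$ be the largest rank of $F(z)$. Permute the channels so that the leading principal minors $D_1,\dots,D_\rho$ of $F$ are positive at a point where this rank is attained, and set $D_0=1$. Wherever these minors are nonzero, completing squares gives Jacobi's formula \cite[Chapter X]{gantmacher}
\begin{equation*}
 \hat X^*F\hat X=\sum_{i=1}^\rho\frac{|\tilde f_i|^2}{D_{i-1}D_i}.
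\end{equation*}
Here $\tilde f_i$ is the determinant of the leading $i\times i$ block of $F$, with its last column replaced by the first $i$ entries of $F\hat X$.

The entries of $F$ have exponents in $Q_{2r}$. So all denominators have exponents in $Q_{4cr}$. The $\tilde f_i$ and the entries of $\hat Y-E\hat X$ have exponents in $-\Omega+Q_{2cr}$, and multiplication by a monomial moves them into $\mathcal V$. Finally, add terms with $f_i=0$ and $h_i=1$ if $\rho<c$, and normalize $g$ and each fraction by positive constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channels}]
The first assertion is in Lemma~\ref{lem:threshold}. Suppose that the second is false, and apply Lemma~\ref{lem:squares} along a sequence $a\downarrow a_*$. The coefficients of $g$ and of the $h_i$ are bounded by $1$, and $|f_i|^2\leq g$. All these polynomials lie in fixed finite-dimensional spaces, so a subsequence converges. The limits still satisfy \eqref{eq:squares}, each $h_i$ has maximum $1$, and $g\geq0$ has constant term $1$. Moreover,
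\begin{equation*}
 \int g\,d\mu_*=L_{a_*}(g)\leq0 ,
\end{equation*}
so $g$ vanishes on $Z$.

By continuity, $|f_i|^2\leq h_ig$ everywhere. Thus $f_i$ vanishes on $Z$, and on every $C_j$ by Lemma~\ref{lem:vanish}.

Suppose that some $h_i$ also vanishes identically on some $C_j$. Being nonnegative, it vanishes there to second order. With $s=z_1-e^{2\ci\psi_j}z_2$, we can then write $h_i=|s|^2h_i'$ and $f_i=sf_i'$, where $h_i'\geq0$ is a nonzero trigonometric polynomial and $f_i'\in\mathcal V$. Replace $(f_i,h_i)$ by $(f_i',h_i')$. Equation~\eqref{eq:squares} persists by continuity, so the previous paragraph applies again and $f_i'$ vanishes on every circle. Each replacement lowers the degree of $h_i$. After finitely many of them, no $h_i$ vanishes identically on any $C_j$.

Now \eqref{eq:squares} holds at all but finitely many points of each $C_j$, so $g$ vanishes on all the circles. But by \eqref{eq:quad}, the average of $g$ over these circles is its constant term, which is $1$. This is a contradiction.
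\end{proof}

\subsection{Proof of Theorem~\ref{thm:freq}}
We use the following combination of Smith's lemma with the extension and factorization theorems for completely bounded maps.

\begin{thm}[Theorems 8.2, 8.4 and Proposition 8.11 of \cite{paulsen}]
\label{thm:cb}
Let $\mathcal M$ be a subspace of a unital $C^*$-algebra $\mathcal A$. Let $\Phi:\mathcal M\to\C^{\nu\times\nu}$ be a linear map whose entrywise action on $\nu\times\nu$ matrices over $\mathcal M$ has norm at most $\kappa$. Then there are a unital $*$-representation $\pi$ of $\mathcal A$ on a Hilbert space $\mathcal H$, and operators $V,W:\C^\nu\to\mathcal H$ of norm at most $\sqrt\kappa$, such that $\Phi(f)=V^*\pi(f)W$ for all $f\in\mathcal M$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
\emph{Upper bounds.} The identity filter shows that $\kappa(N)\geq1$. The uniform measure on $\{z_1^{n+r}=z_2^{n+r}=1\}$ has moments $\delta_0$ on $Q_m$. By Theorem~\ref{thm:class}, $\kappa(N)=1$ for $N\geq(n+r)^2$.

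Let $n_0=\lfloor\sqrt N\rfloor>2r$. The lemma of M.~Riesz \cite[Section 5.1]{borwein} states that a real trigonometric polynomial $f$ of degree at most $r$ with $f(\theta_0)=\max|f|$ satisfies
\begin{equation*}
 f(\theta)\geq f(\theta_0)\cos r(\theta-\theta_0),\qquad|\theta-\theta_0|\leq\frac{\pi}{2r}.
\end{equation*}
Apply it to $\operatorname{Re}y^*Ex$ for unit vectors $x,y$, one variable at a time. For the uniform $n_0\times n_0$ grid $\Lambda$, this gives
\begin{equation*}
 \norm{T(K)}\leq\sigma(K)\leq\cos^{-2}(\pi r/n_0)\,\sigma_\Lambda(K).
\end{equation*}

\emph{Reduction for the lower bound.} Let $k^2\leq N<(n+r)^2$ and $|\Lambda|\leq N$, and assume \eqref{eq:kappa} for $2n^2$ channels. A zero-padded layer on a smaller input is a submatrix of $T(K)$. We may therefore replace $n$ by $n_0+1-r\leq n$. After this replacement,
\begin{equation*}
 n>r,\qquad|\Lambda|<(n+r)^2,\qquad q:=\Big\lceil\frac{n-1}r\Big\rceil\leq\frac{\sqrt N}r ,
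\end{equation*}
and we use no other assumption on $n$.

For $d\in\Z^2$, let $S_d$ be the truncated shift on $\C^\Omega$. It sends $\delta_w$ to $\delta_{w-d}$ if $w-d\in\Omega$, and to $0$ otherwise. Then $T(K)=\sum_uK_u\otimes S_u$. Inequality~\eqref{eq:kappa} holds for complex filters with $n^2$ channels. So the linear map $z^u|_\Lambda\mapsto S_u$, $u\in Q_r$, is well defined, and Theorem~\ref{thm:cb} applies with $\mathcal A=C(\Lambda)$. The unitaries $U_d=\pi(z^d)$ satisfy $U_dU_{d'}=U_{d+d'}$ and
\begin{equation}
\label{eq:dilation}
 S_u=V^*U_uW,\qquad u\in Q_r .
\end{equation}

\emph{$W$ almost intertwines the shifts.} Put $\eta=\sqrt{2(\kappa-1)}$. If $u\in Q_r$ and $\norm{S_ux}=\norm x$, expanding the square and using \eqref{eq:dilation} gives
\begin{equation*}
 \norm{U_uWx-VS_ux}^2\leq2\kappa\norm x^2-2\norm x^2=\eta^2\norm x^2 .
\end{equation*}
The case $u=0$ gives $\norm{W-V}\leq\eta$. Hence $\norm{U_uWx-WS_ux}\leq2\eta\norm x$ for the same $u$ and $x$.

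Every $d\in Q_{n-1}$ is a sum of $q$ steps in $Q_r$ whose partial sums lie coordinatewise between $0$ and $d$. If the support of $x$ stays in $\Omega$ after translation by $-d$, it does so after each partial translation. Let $\Pi_d=S_d^*S_d$ be the projection onto such vectors $x$. Telescoping gives
\begin{equation}
\label{eq:almost}
 \norm{W\Pi_d-U_{-d}WS_d}\leq2q\eta .
\end{equation}

\emph{Averaging makes the relation exact.} Define
\begin{equation*}
 W'=\frac1{n^2}\sum_{d\in Q_{n-1}}U_{-d}WS_d,\qquad\xi=\frac1{n^2}\sum_{v\in\Omega}U_vW\delta_v .
\end{equation*}
The substitution $v=w-d$ shows that $W'\delta_w=U_{-w}\xi$ for all $w\in\Omega$. Since $\sum_d\Pi_d=n^2I$ and $|Q_{n-1}|\leq4n^2$, Equation~\eqref{eq:almost} gives
\begin{equation}
\label{eq:close}
 \norm{W-W'}\leq8q\eta .
\end{equation}

\emph{Dimension count.} As $|\Lambda|<(n+r)^2$, there is a unit vector $x$ supported in $\{0,\dots,n+r-1\}^2$ such that $\hat x$ vanishes on $\Lambda$. The four squares $\Omega+u$, $u\in\{0,r\}^2$, cover this support. So we can write $x=\sum_ux_u(\cdot-u)$, with $x_u\in\C^\Omega$ and with disjointly supported summands. Then $\sum_u\norm{x_u}\leq2$, and
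\begin{equation*}
 \sum_uU_{-u}W'x_u=\sum_wx(w)U_{-w}\xi=\pi(\hat x)\xi=0 .
\end{equation*}
Let $y=\sum_uU_{-u}Vx_u$, so that $\norm y\leq2\sqrt\kappa$. The differences of the four offsets lie in $Q_r$, and \eqref{eq:dilation} gives
\begin{equation*}
 y^*\sum_uU_{-u}Wx_u=\sum_{u,u'}x_{u'}^*S_{u'-u}x_u=\norm x^2=1 .
\end{equation*}
Combining the last two identities with \eqref{eq:close},
\begin{equation*}
 1=y^*\sum_uU_{-u}(W-W')x_u\leq32\,q\eta\sqrt\kappa .
\end{equation*}
Therefore $\kappa(\kappa-1)\geq1/(2048q^2)\geq r^2/(2048N)$. Since $r^2\leq N$, this implies $\kappa\geq1+r^2/(2049N)$.
\end{proof}

\end{document}
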